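# Typing assumptions identify hidden variables in causal discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

When some variables are unobserved, observational data usually determine neither the causal graph nor the causal effects. We show that variable types can remove this obstacle without restricting the functional form of the mechanisms. We assume that variables of the same type share a mechanism, and that each type is observed at least once together with its direct causes. The types need not be known, and the hidden variables may be arbitrarily many and arbitrarily connected. For continuous variables, or discrete variables with enough states, we prove that two such graphs induce the same observed distributions if and only if they are related by a sequence of explicit reversals. If no reversal applies, which is easy to check, then a generic distribution determines the types, the whole graph including its hidden part, and every causal effect. In growing random typed graphs, this happens with probability exponentially close to one, for any fixed positive rate of observation.

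## 1 Introduction

Two servers slow down together. Is one overloading the other, or do both depend on a machine that nobody monitors? If there is such a machine, is it the only one, and what drives it? An engineer may be able to tell, having seen machines of the same kind elsewhere. The missing variable is unobserved, but its *type* is familiar.

Standard causal discovery cannot use this kind of reasoning. It either excludes hidden common causes or allows them to behave arbitrarily. In the second case, conditional independences say little about the hidden variables, and many causal effects remain undetermined even when the graph is given (Spirtes et al., 2000; Pearl, 2009).

Brouillard et al. (2022) showed that types can improve identification. They require all edges between two distinct types to point the same way, and prove that these edges become oriented in large random graphs. Their guarantees need known types and no hidden confounding, and do not cover edges within a type.

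In this work, a type specifies a mechanism. We determine exactly what can then be identified, for every finite graph, with unknown types and with hidden variables.

**Contributions:**

- We characterize observational equivalence for typed graphs with hidden variables, requiring a complete set of observed parents only once per type (Theorem 1).
- We obtain a necessary and sufficient condition for generic identification of the entire graph. Under it, every causal effect is identified. Seven states per variable suffice if each hidden variable has an observed child (Corollary 1).
- We show that this condition holds with high probability in random typed graphs, even when most variables are hidden (Section 5).
- We give a polynomial-time equivalence test and a consistent estimator (Section 6).

## 2 Problem formulation

**Causal graphical models.** Consider a directed acyclic graph (DAG) on a finite set $V$. Each vertex $v$ carries a variable with values in a probability space $(\mathcal X,\mu)$, and the joint density factorizes as $\prod_v p(x_v\mid x_{\mathrm{pa}(v)})$. All conditional densities are bounded above and away from zero, and are identified when equal almost everywhere. We say that $\mathcal X$ *has at least $r$ states* if it can be partitioned into $r$ sets of positive measure. An interval has at least $r$ states for every $r$.

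**Hidden variables.** Only the vertices in $O\subseteq V$ are observed. A hidden vertex without observed descendants has no influence on the data. We *reduce* a graph by deleting such vertices, and take all graphs to be reduced unless stated otherwise. The *depth* of a graph is the least $h$ such that every vertex has a directed path of length at most $h$ to $O$.

**Equivalence classes.** The *model* of a graph is the set of observed distributions that it can generate. Two graphs are *equivalent* if their models coincide. Without types or hidden variables, this is Markov equivalence (Verma and Pearl, 1990). It is generated by reversals of *covered* edges, that is, edges $u\to v$ with $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$ (Chickering, 1995).

## 3 Related work

**Types as background knowledge.** Brouillard, Drouin and Sridhar (2026) extend the framework of Brouillard et al. (2022) by inferring types from metadata. Their identification theorem is asymptotic, and concerns fully observed graphs without intra-type edges. Our assumptions neither imply nor follow from the type consistency used in these papers.

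**Shared mechanisms.** Parameter sharing is common in Bayesian networks (Segal et al., 2005). Its effect on structure identification has been studied in fully observed linear Gaussian models with tied variances or coefficients (Peters and Bühlmann, 2014; Wu and Drton, 2023; Boege et al., 2024). Ejaz and Bareinboim (2026) and Rabel and Runge (2026) use repeated mechanisms to identify causal queries from a given causal structure. Here, the graph, its hidden vertices and the pattern of sharing are all unknown.

**Hidden structure.** Methods based on conditional independence recover a partial ancestral graph (Zhang, 2008). Recovering the hidden variables themselves typically relies on linearity or on a measurement structure (Silva et al., 2006; Hoyer et al., 2008; Kivva et al., 2021). Thatte and Steel (2008) study the related problem of reconstructing pedigrees under specific inheritance processes. We are not aware of an earlier characterization of equivalence for unrestricted shared mechanisms with hidden variables.

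**Techniques.** We use the limit of rare events, known as tropicalization (Pachter and Sturmfels, 2004). The faces in our proof form the support of the characteristic imset (Studený et al., 2010). Using vertex names as states echoes Lovász (1967), and the extremal choice in Lemma 5 is that of Chickering (1995).

## 4 Typed directed acyclic graphs with hidden variables

To share a mechanism, two variables need a correspondence between their inputs. We therefore add input slots to the t-DAGs of Brouillard et al. (2022).

**Definition 1 (t-DAG).** A *t-DAG* $D$ consists of a DAG, an observed set $O$, a surjective type map $T:V\to\mathcal T$, and disjoint finite sets $S_t$ of *slots*, one for each type $t$. For each vertex $v$, a bijection $B\mapsto v^B$ from $S_{T(v)}$ to $\mathrm{pa}(v)$ is given. We say that the edge $v^B\to v$ *belongs to* slot $B$, and that $v$ is a *$B$-child* of $v^B$.

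Parents may have any type, including the type of their child. An edge is *observed* if both endpoints are. Two t-DAGs on the same observed set are *isomorphic* if they differ only in the names of hidden vertices, types and slots.

### 4.1 Assumptions on types

**Definition 2 (Shared mechanisms).** A family $K$ of mechanisms assigns to each type $t$ a conditional density $K_t(a\mid y)$, where $a\in\mathcal X$ and $y\in\mathcal X^{S_t}$. It generates the observed density

$$p_{D,K}(x_O)=\int\prod_{v\in V}K_{T(v)}\big(x_v\mid (x_{v^B})_{B\in S_{T(v)}}\big)\,d\mu^{V\setminus O}.$$

The model $M(D)$ is the set of all such densities.

**Definition 3 (Anchored t-DAG).** An *anchor* is an observed vertex whose parents are all observed. A t-DAG is *anchored* if every type has an anchor.

We do not assume that the anchors are known. Every fully observed t-DAG is anchored, but an anchored t-DAG may have any number of confounded vertices. Some assumption of this kind is needed: with unrestricted hidden types, a single observed variable has the same model whatever its ancestors are.

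A distribution always belongs to several models, including that of a complete DAG with distinct types. As with faithfulness, we exclude accidental membership.

**Definition 4 (Generic mechanisms).** A family $K$ is *generic* for $D$ if every anchored $D'$ with $p_{D,K}\in M(D')$ satisfies $M(D)\subseteq M(D')$.

**Proposition 1.** *The non-generic families form a meagre set in the supremum norm. If $\mathcal X$ is finite, they also have Lebesgue measure zero.*

Thus, if two anchored t-DAGs generate the same distribution from generic mechanisms, their models are equal. Proofs of the propositions in this section are in Appendix A.

### 4.2 Equivalence classes for anchored t-DAGs

**Definition 5 (Reversible slot).** A slot $B\in S_t$ is *reversible* if there are a type $s\ne t$ and a bijection $\pi:S_s\to S_t\setminus\{B\}$ such that, for every vertex $v$ of type $t$:

1. $v^B$ has type $s$;
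2. $v$ is the only $B$-child of $v^B$;
3. $v^{\pi(C)}=(v^B)^C$ for all $C\in S_s$.

**Definition 6 (Reversal).** To *reverse* such a slot:

1. For each vertex $u$ of type $s$ without a $B$-child, add a hidden vertex $v$ of type $t$, with $v^B=u$ and $v^{\pi(C)}=u^C$ for $C\in S_s$.
2. Reverse every edge of $B$, and move $B$ from $S_t$ to $S_s$.
3. Reduce the resulting graph.

**Proposition 2.** *Reversing a slot of an anchored t-DAG gives an anchored t-DAG with the same model. The depth increases by at most one.*

A reversal applies Bayes' rule to all pairs at once, and it can create or remove hidden variables. For example, take an observed edge $u\to v$ between two types, and an isolated observed vertex $u'$ of the same type as $u$. The reversal gives $v\to u$ and a hidden parent for $u'$.

Our main theorem states that there is no other ambiguity.

**Theorem 1.** *Let $D$ and $D'$ be anchored t-DAGs on the same observed set. Let $D$ have depth $h$ and $m$ slots, and let $\mathcal X$ have at least $2(h+m)+5$ states. Then $M(D)=M(D')$ if and only if $D'$ is isomorphic to a t-DAG obtained from $D$ by a sequence of reversals. At most $m$ reversals are needed.*

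*If $D$ has no reversible slot, then $2h+5$ states suffice.*

There is no bound on the size or depth of $D'$. For continuous variables, the condition on states always holds.

The proof is in Appendix B. Its idea is to make all states but one rare, so that the order of magnitude of an observed probability is the least cost of a hidden explanation. These costs can be written without reference to edge directions. Using the anchors, we show that equivalent graphs have equal costs wherever both parametrizations apply. We then design costs that detect any hidden structure obstructing a reversal.

### 4.3 Identification and size of the equivalence class

**Corollary 1.** *Let $D$ be anchored with depth $h$, and let $\mathcal X$ have at least $2h+5$ states.*

1. *Suppose that $D$ has no reversible slot. If $p_{D,K}=p_{D',K'}$ with $D'$ anchored and both families generic, then $D'$ is isomorphic to $D$ and the mechanisms agree. In particular, all interventional distributions agree.*
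2. *If $D$ has a reversible slot, then a non-isomorphic anchored t-DAG has the same model.*

Indeed, in the first case genericity gives $M(D)=M(D')$. Theorem 1 gives the isomorphism, and each mechanism is the conditional density at an anchor. In the second case, the reversal changes an observed edge into an anchor.

**Example.** Take a type $s$ without slots and a type $t$ with two slots. The vertices $a_1,a_2,u_1,u_2$ have type $s$. The vertices $b,x,y$ have type $t$, with parents

$$b\leftarrow(a_1,a_2),\qquad x\leftarrow(u_1,u_2),\qquad y\leftarrow(u_1,x).$$

Let $u_1$ and $u_2$ be hidden. The edge $x\to y$ is confounded, so the do-calculus cannot identify its effect. However, no slot is reversible, since that requires two types whose numbers of slots differ by one. With seven or more states, a generic distribution of $(a_1,a_2,b,x,y)$ therefore determines the types, both hidden variables and all edges. It also determines

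$$p(y\mid do(x))=\int K_s(u)\,K_t(y\mid u,x)\,d\mu(u).$$

Much is identified even when reversals exist. Call a slot *matched* if its observed edges are pairwise disjoint and all lead from one type to one different type.

**Proposition 3.** *Under the condition of $2(h+m)+5$ states, at most $2^q$ anchored t-DAGs are equivalent to $D$ up to isomorphism, where $q$ is the number of matched slots. They agree on the partition of $O$ into types and on every observed edge outside the matched slots.*

In particular, every observed intra-type edge is oriented.

## 5 Identification for random graphs

We adapt the growing random graphs of Brouillard et al. (2022) to slots and hidden variables.

**Definition 7 (Partially observed random t-DAG).** Fix types and slots, probabilities $p_t>0$ summing to one, a parent type $\tau(B)$ for each slot, and a rate $\rho\in(0,1]$. Let $\Delta=\max_t|S_t|$. Start from a fixed t-DAG, not necessarily reduced, with at least $\Delta$ vertices of each type. Add $n$ vertices, one at a time. Each new vertex draws a type $t$ with probability $p_t$, draws distinct earlier parents of the prescribed types uniformly at random, and is observed independently with probability $\rho$. Let $D_n$ be the reduced result.

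**Theorem 2.** *There are constants $C,c>0$ such that, with probability at least $1-Ce^{-cn}$, the t-DAG $D_n$ is anchored and has no reversible slot.*

The proof, in Appendix C, finds two edges with a common tail in every slot. This is the counterpart of the two-type fork of Brouillard et al. (2022). For continuous variables with generic mechanisms, Corollary 1 then identifies the graph on all ancestors of the observed variables, and all causal effects. This holds for every $\rho>0$, with or without intra-type edges.

## 6 Algorithms for anchored t-DAGs

### 6.1 Testing equivalence

**Algorithm 1.** Given anchored t-DAGs $D$ and $D'$:

1. While $D$ has a reversible slot whose observed edges all appear reversed in $D'$, reverse that slot.
2. Accept if the resulting t-DAG is isomorphic to $D'$.

**Proposition 4.** *Under the assumptions of Theorem 1, Algorithm 1 decides whether $M(D)=M(D')$ in polynomial time.*

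### 6.2 Causal discovery

For an anchored $D'$, fix one anchor of each type. Let $\Psi_{D'}(p)$ be the family of conditional densities, under $p$, of these anchors given their parents. If $p=p_{D',K'}$, then $\Psi_{D'}(p)=K'$. Hence

$$p\in M(D')\iff R_{D'}(p):=p-p_{D',\Psi_{D'}(p)}=0.\tag{1}$$

Testing a candidate therefore requires no optimization over hidden mechanisms.

**Algorithm 2.** Let $\mathcal X$ be finite, and let $\hat p$ be the empirical density of $n$ independent samples. Enumerate the anchored t-DAGs up to a given number of vertices. Among those with $\|R_{D'}(\hat p)\|_\infty\le n^{-1/3}$, return one with the fewest free parameters.

**Proposition 5.** *Suppose that the data come from generic mechanisms on an anchored $D$ within the size bound, and that $\mathcal X$ satisfies the condition of Theorem 1. With probability tending to one, the output of Algorithm 2 is obtained from $D$ by reversals, up to isomorphism.*

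Both propositions are proved in Appendix D.

## 7 Discussion

Under shared mechanisms, one fully observed instance of each type generically determines the hidden causal structure, up to simultaneous applications of Bayes' rule. Since the graph need not be connected, the anchors may come from a different system than the variables of interest. The result therefore also applies to the multi-task setting proposed by Brouillard et al. (2022).

The result has limits. Sharing is exact, and identification is relative to the class of anchored t-DAGs. Slots are distinguishable, so mechanisms that are symmetric in their inputs are not covered by Proposition 1. We do not claim that the bounds on the number of states are optimal. Finally, Algorithm 2 is exhaustive, and we give no sample complexity bound. Efficient recovery of the hidden graph remains open.

## Appendix A. Proofs of propositions

**Proof of Proposition 1.** Fix an anchored $D'$ with $M(D)\not\subseteq M(D')$. By (1), $p_{D,K}\in M(D')$ exactly when $R_{D'}(p_{D,K})=0$. This residual is built from products, integrals, and reciprocals of functions bounded away from zero. It is therefore continuous in $K$ and real analytic along every closed segment of mechanisms.

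The residual is nonzero at some family $K^1$, so it has finitely many zeros on every segment ending at $K^1$. Its zero set is thus closed and nowhere dense. For finite $\mathcal X$, the residual is a nonzero rational function, so its zero set is also null. There are countably many choices of $D'$. ∎

**Proof of Proposition 2.** Step 1 adds childless hidden vertices and does not change the model. Afterwards, the vertices of types $s$ and $t$ form disjoint pairs $u\to v$, each joined by a covered edge. Reversing one covered edge preserves acyclicity and leaves the edges of the other pairs covered. The identity

$$K_s(a\mid y)\,K_t(b\mid a,y)=\tilde K_t(b\mid y)\,\tilde K_s(a\mid b,y),$$

with slots aligned by $\pi$, defines a bijection between the old and new mechanisms. It preserves the factor of every pair, so the model is unchanged.

An anchor $v$ of type $t$ and its parent $v^B$ are both anchors after the reversal. Anchors of the other types keep their parents.

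It remains to bound the depth. A shortest directed path to $O$ in $D$ can use an edge of $B$ only as its first edge, because every parent of $v^B$ is a parent of $v$. Call an original vertex *safe* if it has no $B$-child in $D$. Safe vertices keep a path of length at most $h$ to $O$. Every vertex outside the pairs is safe, and every pair has a safe member.

A newly added vertex points to its safe partner. Any other hidden vertex that survives and is not safe has a child outside its own pair. Since it points to both members of another pair or to neither, it has a safe child. The new depth is therefore at most $h+1$. ∎

**Proof of Proposition 3.** Reversals preserve the observed types and the observed edges of each slot, viewed as unordered pairs. Only matched slots can be reversed. By Theorem 1, this gives the stated agreements and at most $2^q$ orientations of the observed edges. Every member of the class has depth at most $h+m$, so two members with the same orientation are isomorphic by Lemma 6 below. ∎

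## Appendix B. Proof of Theorem 1

Sufficiency follows from Proposition 2. In Sections B.1–B.5, we assume that $D$ and $D'$ are anchored, that $M(D)=M(D')$, that $D$ has depth $h$, and that $\mathcal X$ has at least $2h+5$ states.

Partition $\mathcal X$ into $2h+5$ cells of positive measure. Mechanisms that are constant on products of cells generate an observed density of the same kind, and its conditionals at the anchors of either graph are again of that kind. By (1), the two models therefore coincide on an alphabet of exactly $2h+5$ states. We work on this alphabet, with probability mass functions.

### B.1 Costs and energies

Name one state $0$, and call the others *active*. The support $\operatorname{supp}z$ of a configuration $z$ is the set of its active coordinates.

A *face* of $D$ is a set $Q=\{v\}\cup\{v^B:B\in\alpha\}$ with $\alpha\subseteq S_{T(v)}$. Its *head* is $v$ and its *pattern* is $(T(v),\alpha)$. By acyclicity, the set $Q$ determines both. A pattern has one *position* for the head and one for each slot in $\alpha$.

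A *parameter* is a pattern together with an active state at each position. Let $\gamma$ assign a real value to every parameter. For a face $Q\subseteq\operatorname{supp}z$, write $\gamma(Q,z)$ for the value of the parameter that $z$ displays on $Q$. Define *costs* by

$$c_t(0\mid y)=0,\qquad c_t(a\mid y)=\sum_{\alpha\subseteq\operatorname{supp}y}\gamma_{t,\alpha}(a,y_\alpha)\quad(a\ne0).$$

By Möbius inversion, $\gamma$ and the costs of active states determine each other linearly. Define the *energies*

$$H_D(z;\gamma)=\sum_v c_{T(v)}(z_v\mid z_{\mathrm{pa}(v)})=\sum_{\text{faces }Q\subseteq\operatorname{supp}z}\gamma(Q,z),\qquad E_D(x;\gamma)=\min_{z:\,z_O=x}H_D(z;\gamma).$$

Let $\mathcal C(D)$ be the open convex cone on which all costs of active states are positive. We use the same notation for $D'$, writing $c'$ for its costs.

For $\gamma\in\mathcal C(D)$ and small $\varepsilon>0$, set $K_t(a\mid y)=\varepsilon^{c_t(a\mid y)}$ for $a\ne0$, and give the remaining mass to $0$. Then $p_{D,K}(x)=\Theta(\varepsilon^{E_D(x;\gamma)})$ as $\varepsilon\to0$.

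This distribution is also generated by $D'$. If $v$ is the chosen anchor of type $t$ in $D'$, with parent set $A$, the corresponding mechanism has entries $\Theta(\varepsilon^{c'_t(a\mid y)})$, where

$$c'_t(a\mid y)=\min_{x:\,x_v=a,\ x_A=y}E_D(x;\gamma)-\min_{x:\,x_A=y}E_D(x;\gamma).$$

Let $\Phi(\gamma)$ be the parameter vector of $D'$ with these costs for $a\ne0$. The map $\Phi$ is continuous. If these costs are all positive, the probability of state $0$ tends to one in every context. Comparing exponents then gives

$$E_D(\cdot\,;\gamma)=E_{D'}(\cdot\,;\Phi(\gamma))\qquad\text{whenever }\gamma\in\mathcal C(D),\ \Phi(\gamma)\in\mathcal C(D').\tag{2}$$

### B.2 The observed faces agree

**Lemma 1.** *$D$ and $D'$ have the same faces inside $O$. Two of these faces have the same pattern in $D$ if and only if they do in $D'$. In that case, the position-preserving bijection between them is the same in both graphs.*

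**Proof.** Let $\gamma^0$ equal $1$ on parameters of size one and $0$ elsewhere. Then $E_D(x;\gamma^0)=|\operatorname{supp}x|$, and $\Phi(\gamma^0)$ is the analogous vector for $D'$. Near these vectors, every minimizer sets all hidden vertices to $0$. Thus, near $\gamma^0$,

$$E_D(x;\gamma)=\sum_{\text{faces }Q\subseteq\operatorname{supp}x}\gamma(Q,x).$$

As $\gamma$ varies, the right side ranges over a linear space $\mathcal L(D)$. By (2), an open subset of $\mathcal L(D)$ lies in $\mathcal L(D')$. By symmetry, the two spaces are equal.

Every function of $x$ that vanishes at $0$ has a unique expansion $\sum_{\emptyset\ne Q\subseteq\operatorname{supp}x}g(Q,x_Q)$. It lies in $\mathcal L(D)$ exactly when $g$ vanishes on non-faces and agrees on pairs $(Q,x_Q)$ that display the same parameter. The space therefore determines the observed faces, and which pairs display the same parameter.

Assigning one active state to all positions recovers the equality of patterns. Marking a single position with a second active state recovers the bijections. ∎

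Every pattern of either graph occurs inside $O$, at an anchor. Lemma 1 therefore lets us identify the patterns, positions and parameters of the two graphs. In particular, we identify their types (patterns of size one) and their slots (patterns of size two). With this identification, the proof also shows that

$$\Phi(\gamma)=\gamma\quad\text{near }\gamma^0.\tag{3}$$

The graphs may still disagree about which position of a pattern is the head. For any face $Q$ of $D$, observed or not, let $\mathrm{hd}(Q)$ be its head. Let $\mathrm{hd}'(Q)$ be its vertex in the position that $D'$ regards as the head.

A slot is *flipped* if these two positions differ, and *stable* otherwise. An edge inherits the status of its slot. Write $S'_t$ for the slots of type $t$ in $D'$. By considering an observed edge, we see that a stable slot lies in $S_t$ if and only if it lies in $S'_t$.

### B.3 The energies agree

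Reserve one active state $*$, and call the remaining $2h+3$ active states *ordinary*.

**Lemma 2.** *On the alphabet consisting of $0$ and the ordinary states, $E_D(\cdot\,;\gamma)=E_{D'}(\cdot\,;\gamma)$ for every $\gamma$ whose costs in both graphs are nonnegative.*

**Proof.** First use the full alphabet. Let $\Omega$ consist of those $\gamma\in\mathcal C(D)\cap\mathcal C(D')$ that are negative on every parameter of size at least two that uses $*$. This set is open and convex. The set

$$F=\{\gamma\in\Omega:\Phi(\gamma)=\gamma\}$$

is closed in $\Omega$, and nonempty by (3). We show that it is open.

*Step 1: anchors.* Let $v$ be an anchor of $D$, and let $x$ be an observed configuration supported on its parents. Let $x^a$ be obtained by setting $v$ to an active state $a$, and put

$$\ell(x^a;\gamma)=\sum_{Q:\ v\in Q\subseteq\operatorname{supp}x^a}\gamma(Q,x^a).$$

All these sets $Q$ are observed faces of $D$, and hence of $D'$. For $\gamma\in\mathcal C(D)$,

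$$E_D(x^a;\gamma)=E_D(x;\gamma)+\ell(x^a;\gamma).\tag{4}$$

Indeed, the observed proper descendants of $v$ are at $0$, and setting its hidden descendants to $0$ cannot increase the energy. The state of $v$ then affects only its own cost. This cost is $\ell(x^a;\gamma)$, because all parents of $v$ are observed.

Now let $z$ extend $x$ in $D'$. Setting $v$ to $a$ changes $H_{D'}$ by $\ell(x^a;\gamma)$ plus the values of the *extra faces* of $z$. These are the faces of $D'$ inside $\operatorname{supp}z\cup\{v\}$ that contain both $v$ and a hidden vertex.

*Step 2: minimizers have no extra faces.* Let $\bar\gamma\in F$, and suppose that a minimizer for $E_{D'}(x;\bar\gamma)$ has an extra face. With $a=*$, every extra face has a negative value, so

$$E_{D'}(x^*;\bar\gamma)<E_{D'}(x;\bar\gamma)+\ell(x^*;\bar\gamma).$$

This contradicts (2) and (4).

There are finitely many configurations. Hence, for $\gamma'$ close to $\bar\gamma$, every minimizer at $\gamma'$ is a minimizer at $\bar\gamma$. It follows that, for all $v,x,a$ as above,

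$$E_{D'}(x^a;\gamma')\le E_{D'}(x;\gamma')+\ell(x^a;\gamma').\tag{5}$$

Both (4) and (5) also hold with the graphs exchanged.

*Step 3: openness.* Take $\gamma$ close to $\bar\gamma$. By continuity, $\gamma'=\Phi(\gamma)$ is also close to $\bar\gamma$, so (2) applies. Suppose that $\gamma'\ne\gamma$, and take a parameter of smallest size on which they differ.

If $\gamma'$ is smaller there, display this parameter as a configuration $x^a$ at an anchor of $D$. By minimality, $\ell(x^a;\gamma')<\ell(x^a;\gamma)$. This contradicts (2), (4) and (5). If $\gamma'$ is larger there, use an anchor of $D'$ and exchange the graphs. Thus $F$ is open, and $F=\Omega$ by connectedness.

*Step 4: removing $*$.* Let $\gamma$ be defined on the ordinary states, with positive costs in both graphs. Extend it by giving a very large value to the parameters of size one that use $*$, and a very small negative value to the larger parameters that use $*$. The extension lies in $\Omega$. If $x$ avoids $*$, so do its minimizers in both graphs. Equation (2) now gives the claim.

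For nonnegative costs, add $\delta>0$ to every parameter of size one and let $\delta\to0$. ∎

### B.4 The hidden faces are coherent

Call a vertex $z$ of $D$ *coherent* if the following hold.

**(C1)** The edges $e$ of $D$ with $\mathrm{hd}'(e)=z$ belong to distinct slots, all of which lie in $S'_{T(z)}$.

**(C2)** Let $Q$ be a face of $D$ of size three with $\mathrm{hd}'(Q)=z$. Let $p\in Q$ occupy the position that $D'$ labels by a slot $C$. Then $\{z,p\}$ is an edge of $D$ in slot $C$, and $\mathrm{hd}'(\{z,p\})=z$.

**Lemma 3.** *Let $B$ be flipped, let $u=v^B$ be coherent, and let $C\in S_{T(u)}$ be stable. Then $u^C=v^{\pi(C)}$ for a slot $\pi(C)\ne B$ that depends only on $B$ and $C$.*

**Proof.** Let $s=T(u)$. By (C1) and stability, $B,C\in S'_s$. Take an anchor $u_1$ of type $s$ in $D'$, with parents $v_1$ and $w_1$ in slots $B$ and $C$. In $D$, these edges read $w_1\to u_1\to v_1$. The triple is a face of $D$ by Lemma 1, so its head is $v_1$. Let $\pi(C)$ be the slot of $w_1\to v_1$. This depends only on $B$ and $C$, since $B$ determines $s$ and the pattern of the triple determines the slot.

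The face $\{v,u,v^{\pi(C)}\}$ has the same pattern as this triple. By (C2), $\{u,v^{\pi(C)}\}$ is an edge in slot $C$ with $\mathrm{hd}'=u$. Since $C$ is stable, $v^{\pi(C)}=u^C$. ∎

**Lemma 4.** *Every vertex of $D$ is coherent.*

**Proof.** Suppose not, and let $z$ be the last incoherent vertex in a topological order.

Stable edges cannot violate (C1). A face with $\mathrm{hd}=\mathrm{hd}'=z$ cannot violate (C2): the slots of its two edges into $z$ are determined by its pattern, and can be read at an observed instance. We therefore have one of three *defects*.

- **(a)** A flipped edge $z\to y_1$ whose slot is not in $S'_{T(z)}$.
- **(b)** Two flipped edges $z\to y_1$ and $z\to y_2$ in the same slot.
- **(c)** A face $Q$ with $\mathrm{hd}'(Q)=z$ and $\mathrm{hd}(Q)=y_1\ne z$, for which (C2) fails at some $p$ and $C$.

We construct parameters that contradict Lemma 2.

*Paths.* Take a shortest directed path from each $y_i$ to $O$. Its vertices come after $z$, so they are coherent. A stable edge cannot be followed by a flipped edge, since Lemma 3 would give a shortcut. Each path thus consists of flipped edges followed by stable edges.

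Let $U$ contain the vertices of the defect and of these paths. Then $|U|\le2h+3$, so we may use the elements of $U$ as ordinary states. Let $\iota$ be the configuration with $\iota_u=u$ on $U$ and $0$ elsewhere, and let $x=\iota_O$.

Let $N\subseteq U$ consist of the vertices that reach $O$ along stable edges inside $U$, including the vertices of $U\cap O$. Let $P_i$ be the part of the $i$th path up to its first vertex in $N$. All edges of $P_i$ are flipped.

*Parameters.* For a large constant $L$, assign weights to faces as follows, adding them when they overlap:

- weight $1$ to each edge or face listed in the defect;
- weight $1$ to each edge of each $P_i$;
- weight $L$ to each stable edge inside $N$.

Set the parameter that $\iota$ displays on a weighted face equal to minus its weight. Distinct faces display distinct parameters.

In case (c), also assign $+1$ to the parameter of slot $C$ that has state $z$ at its $D'$-head and state $p$ at its other position. Because (C2) fails, $\iota$ does not display this parameter anywhere in $D$. All other parameters of size at least two are $0$.

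For $u\in U$, let $d(u)$ be the total weight of the faces with $\mathrm{hd}=u$. Let $d'(u)$ be the total weight of the faces with $\mathrm{hd}'=u$, minus $1$ if $u=z$. Then

$$\sum_{u\in U}d'(u)=\sum_{u\in U}d(u)-1,\qquad d(u)\le d'(u)\quad\text{for }u\in U\setminus N.\tag{6}$$

To see the inequality, let $u\notin N$. If $u\ne z$, each unit of weight arriving at $u$ leaves along a flipped edge of some $P_i$, and that edge has $\mathrm{hd}'=u$. If $u=z$, then $d(z)=0\le d'(z)$.

Give the value $\kappa_u=\max\{d(u),d'(u)\}$ to the parameter of size one with type $T(u)$ and state $u$. Give every other parameter of size one the value $L$ plus the total weight. The costs associated with these other parameters are at least $L$ in both graphs.

*Costs.* In $D$, state $u$ at type $T(u)$ costs at least $\kappa_u-d(u)\ge0$ in every context. In $D'$, it costs at least $\kappa_u-d'(u)\ge0$. This is immediate for $u\ne z$. For $u=z$, the defect accounts for the subtracted unit:

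- in (a), the weighted slot does not enter the cost of type $T(z)$ in $D'$;
- in (b), one slot cannot hold both states $y_1$ and $y_2$;
- in (c), whenever the parameter of $Q$ enters the cost, so does the parameter with value $+1$.

Hence Lemma 2 applies.

*Energies.* Let $\sigma=\sum_{u\in N}(\kappa_u-d'(u))$. Stable edges contribute equally to $d$ and $d'$, so $\sigma$ does not depend on $L$. Choose $L>\sigma$. By (6),

$$E_D(x;\gamma)\le H_D(\iota;\gamma)=\sum_{u\in U}(\kappa_u-d(u))=\sigma-1.$$

Consider an extension of $x$ in $D'$ with energy below $L$. A vertex in state $u\in N$ must have type $T(u)$. For every stable edge $w\to u$ inside $N$, its parent in the corresponding slot must be in state $w$. Otherwise its cost alone would be at least $L$.

Following stable edges backwards from $O$, we see that every state in $N$ occurs. The energy is therefore at least $\sigma$. Thus $E_{D'}(x;\gamma)\ge\sigma$, contradicting Lemma 2. ∎

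### B.5 Reversal or isomorphism

**Lemma 5.** *If some slot is flipped, then some flipped slot is reversible in $D$.*

**Proof.** Fix a topological order of $D$. Let $v$ be the first vertex with an incoming flipped edge. Among its parents along flipped edges, let $u=v^B$ be the last. Put $t=T(v)$ and $s=T(u)$. Since $u$ precedes $v$, all slots in $S_s$ are stable. In particular, $s\ne t$.

By Lemma 4 and (C1), the tail of every edge of $B$ has the type to which $B$ belongs in $D'$, namely $s$. Also by (C1), no two edges of $B$ share a tail. Lemma 3 gives a map $\pi:S_s\to S_t\setminus\{B\}$ that satisfies the third condition of Definition 5 at every vertex of type $t$. It is injective because the parents of $u$ are distinct.

For surjectivity, it suffices to show that each parent $w\ne u$ of $v$ is a parent of $u$. Let $Q=\{v,u,w\}$. At an observed instance of its pattern, the edge of $B$ is reversed in $D'$, so $\mathrm{hd}'(Q)\ne v$.

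Suppose that $\mathrm{hd}'(Q)=w$. By (C2), $w\to v$ is flipped, and $\{u,w\}$ is an edge with $\mathrm{hd}'=w$. If this edge is stable, it is $u\to w$, contradicting the choice of $u$. If it is flipped, it is $w\to u$, contradicting the choice of $v$.

Hence $\mathrm{hd}'(Q)=u$. By (C2), $\{u,w\}$ is an edge with $\mathrm{hd}'=u$. It cannot be a flipped edge $u\to w$, because $w$ precedes $v$. It is therefore a stable edge $w\to u$. ∎

**Lemma 6.** *If no slot is flipped, then $D$ and $D'$ are isomorphic.*

**Proof.** Here $S'_t=S_t$ for all $t$. For each hidden vertex of $D$, choose a child one step closer to $O$. This gives every vertex a chosen path to $O$ with at most $h+1$ vertices.

Fix $u,w\in V$, and let $U$ be the union of their chosen paths. Use the elements of $U$ as states, and define $\iota$ and $x$ as in Lemma 4. Give weight $L>|U|$ to every edge of $D$ inside $U$. For $a\in U$, give the parameter with type $T(a)$ and state $a$ the value $1+L\,|\mathrm{pa}(a)\cap U|$. Define the remaining parameters as in Lemma 4, without a defect.

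In either graph, every active vertex costs at least $1$. It costs at least $L$ unless its state is some $a\in U$, its type is $T(a)$, and its parent in slot $C$ has state $a^C$ whenever $a^C\in U$.

Since $H_D(\iota;\gamma)=|U|$, Lemma 2 gives an extension of $x$ in $D'$ with energy at most $|U|$. Following the chosen paths backwards shows that every state of $U$ occurs in it. The energy bound forces each to occur exactly once.

Let $f(a)$ be the vertex carrying state $a$. It is reached from the observed end of the chosen path of $a$ by following the same slots in $D'$. Thus $f(a)$ does not depend on the pair $u,w$, and we obtain a map $f$ on all of $V$ that fixes $O$ and preserves types.

Taking $u\ne w$ shows that $f$ is injective. Taking $w=u^C$ shows that $f(u^C)=f(u)^C$. The image of $f$ contains $O$ and is closed under taking parents. Since $D'$ is reduced, $f$ is onto. ∎

### B.6 Conclusion

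While a flipped slot exists, reverse one provided by Lemma 5. By Proposition 2, the new t-DAG is anchored and has the same model. The observed edges of that slot now agree with $D'$, and no other observed edge has changed. The number of flipped slots therefore drops by one.

After at most $m$ steps, no flipped slot remains, and Lemma 6 gives the isomorphism. The depth never exceeds $h+m$, so $2(h+m)+5$ states suffice at every step.

If $D$ has no reversible slot, Lemma 5 shows that no slot is flipped to begin with. Only $2h+5$ states are then used. ∎

## Appendix C. Proof of Theorem 2

Split the new vertices into three consecutive batches, each of size at least $\lfloor n/3\rfloor$. We may assume that $n$ is large. By a Chernoff bound, the first batch contains at least $\delta n$ observed vertices of each type, for some constant $\delta>0$, except with exponentially small probability.

Condition on this event. Whatever the earlier choices, each vertex of the second batch is an anchor of type $t$ with probability at least $p_t\rho(\delta/2)^\Delta$. Hence this batch contains at least $\delta'n$ anchors of every type, for some $\delta'>0$, again except with exponentially small probability.

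Fix $B\in S_t$. If two of these anchors share their parent in slot $B$, then $B$ is not reversible. Otherwise, they have at least $\delta'n$ distinct parents in this slot. Each vertex of the third batch is then observed, has type $t$, and selects one of those parents in slot $B$ with conditional probability at least $p_t\rho\delta'/2$. The probability that this never happens is exponentially small.

Observed vertices and their parents survive reduction. A union bound over the slots completes the proof. ∎

## Appendix D. Correctness of the algorithms

**Proof of Proposition 4.** Reversals preserve the model, so acceptance implies equivalence. If the models are equal, Lemma 5 shows that the loop stops only when no slot is flipped, and Lemma 6 then gives acceptance.

Every slot has an observed edge, so it is reversed at most once. A reversal raises the number of vertices of type $t$ at most to the number of type $s$. No type therefore ever has more than $|V|$ vertices. Reversibility can be checked directly, since one vertex of type $t$ determines $s$ and $\pi$.

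Finally, there is at most one candidate isomorphism. The anchors determine it on types and slots, and paths to $O$ determine it on hidden vertices. All steps take polynomial time. ∎

**Proof of Proposition 5.** There are finitely many candidates, each residual is smooth near the true density $p$, and $\hat p-p=O_P(n^{-1/2})$. With probability tending to one, the candidates passing the threshold are therefore exactly those with $p\in M(D')$. They include $D$, and by genericity they all satisfy $M(D)\subseteq M(D')$.

Let $D'$ be such a candidate with no more parameters than $D$. The map $K\mapsto\Psi_{D'}(p_{D,K})$ is continuous. It is injective, because its value determines $p_{D,K}$, which determines $K$. By invariance of domain, the numbers of parameters are equal and the image is open.

The rational function $K'\mapsto R_D(p_{D',K'})$ vanishes on this image, and hence everywhere. By (1), $M(D')=M(D)$, and Theorem 1 applies. ∎
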